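# Bellman Residual Bounds for Constant Step-Size $Q$-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the first-moment error bounds of Beck and Srikant for $Q$-learning with a fixed step-size $\varepsilon$ on a finite discounted problem with effective horizon $H$. The best known bounds on the steady-state error are of order $\sqrt{\varepsilon H^3}$, up to logarithms. We prove the same bound for a larger quantity: the error plus $\sqrt H$ times the Bellman residual. This holds for synchronous updates, and along a single trajectory under stationary exploration. In the synchronous case the residual bound is optimal up to a universal constant, and it determines the worst-case steady-state loss of the greedy policy. We also show that the improvement can fail if persistence of excitation is the only assumption on the exploration.

## 1. Introduction

$Q$-learning [17] estimates the optimal $Q$-function of a Markov decision problem from observed transitions. With a constant step-size the estimate keeps fluctuating, and its quality can be measured in two ways. The *error* is its distance from the true $Q$-function. The *Bellman residual* is the amount by which it violates the dynamic programming equation. For a discount factor $\alpha$, put $H=1/(1-\alpha)$. Then $H$ times the residual bounds the error, and $2H$ times the residual bounds the loss from acting greedily on the estimate.

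Beck and Srikant [2] bounded the expected error for a constant step-size $\varepsilon$, using a decomposition due to Tsitsiklis [15]. For rewards in $[0,1]$ and $n$ state-action pairs, their leading noise term is of order $H^2\sqrt{\varepsilon n}$ in the synchronous case. In the asynchronous case it has a further factor $L$, the frame length in their excitation condition. Later work improved the dependence on $n$ and on the exploration [16, 13, 10, 8].

Li, Cai, Chen, Wei and Chi [9] obtained the order $\sqrt{\varepsilon H^3}$, up to logarithms, and showed that this power of $H$ cannot be lowered. Peng [12] recently shortened the transient for a single trajectory. Zhang, Huo, Chen and Xie [19] showed that the steady-state error can contain a bias proportional to $\sqrt\varepsilon$.

Residuals have been studied for general stochastic fixed-point iterations [5, 6]. For constant step-size $Q$-learning, the best steady-state residual bound known to us is of order $\sqrt{\varepsilon H^3}$, inherited from the error. It guarantees a greedy policy with loss $\beta$ after about $H^6/\beta^2$ synchronous iterations. Other algorithms need only about $H^3/\beta^2$ samples per pair (see [7]); our subject is the unmodified algorithm analyzed in [2].

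We show that the residual is smaller than the inherited bound by a factor $\sqrt H$.

- In the synchronous case it is $O(H\sqrt{\varepsilon\log 2n})$ (Theorem 2.5), with a matching lower bound (Theorem 2.6). The iteration count for the greedy policy has order $H^5$ in the horizon.
- The same gain holds along one trajectory under stationary exploration (Theorem 3.5).
- It can fail for history-dependent exploration satisfying the assumption of [2] (Theorem 3.6).

The error bounds proved along the way have the same power of $H$ as those in [9, 12]; the residual bounds are the contribution. The reason for the gain is that the mean residual nearly vanishes in steady state, however large the bias. We therefore compare the estimate with its own mean, using the entropy method [4] and a pathwise version of the total variance argument of [1].

## 2. Synchronous $Q$-Learning

Let $\mathcal S$ and $\mathcal A$ be the finite sets of states and actions, and let $n=|\mathcal S\times\mathcal A|$. A pair $y=(i,u)$ has a deterministic reward $r(y)\in[0,1]$ and transition probabilities $p_{ij}(u)$. Write $P_yv=\sum_jp_{ij}(u)v(j)$, and define

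$$(Tq)(y)=r(y)+\alpha\sum_jp_{ij}(u)\max_{u'}q(j,u'),\qquad B(q)=Tq-q.$$

Let $Q$ be the fixed point of $T$, and $V(i)=\max_uQ(i,u)$. All norms are maximum norms. Inequalities and squares of vectors are entrywise, and $\max v$ is the largest entry of $v$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

Let $\pi$ be the greedy policy for $q$, with ties broken in a fixed order, and let $V^\pi$ be its value. Put $\operatorname{loss}(q)=\|V-V^\pi\|\le H$. The following is standard [18].

**Fact 1.** *The map $B$ is 2-Lipschitz, and*

$$\|B(q)\|\le2\|q-Q\|,\qquad \|q-Q\|\le H\|B(q)\|,\qquad \operatorname{loss}(q)\le2H\|B(q)\|.$$

All but the last claim follow because $T$ is an $\alpha$-contraction. The evaluation operator of $\pi$ is also an $\alpha$-contraction and agrees with $T$ at $q$. Its fixed point is therefore within $H\|B(q)\|$ of $q$, which gives the last claim.

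To treat both algorithms together, call a *run* any recursion

$$\hat Q_{k+1}(y)=\hat Q_k(y)+\varepsilon_k(y)\delta_k(y),\qquad \delta_k(y)=r(y)+\alpha\hat V_k(\eta_k(y))-\hat Q_k(y),$$

where $\hat V_k(i)=\max_u\hat Q_k(i,u)$ and $\hat Q_0\in[0,H]^n$ is deterministic. The gains $\varepsilon_k(y)\in\{0,\varepsilon\}$, with $\varepsilon\in(0,1)$, are determined by the history $\mathcal F_k$. For each updated pair, the successor $\eta_k(y)$ is $\mathcal F_{k+1}$-measurable and has law $P_y$ given $\mathcal F_k$.

Write $E_k=E(\cdot\mid\mathcal F_k)$ and $\tilde Q_k=\hat Q_k-Q$. Every run stays in $[0,H]^n$. Updated pairs satisfy $|\delta_k(y)|\le H$ and $E_k\delta_k(y)=B(\hat Q_k)(y)$. In the *synchronous* algorithm all gains equal $\varepsilon$ and all successors are independent.

Let $\pi_k$ be greedy for $\hat Q_k$, and define

$$
\begin{aligned}
(A_kv)(y)&=(1-\varepsilon_k(y))v(y)+\alpha\varepsilon_k(y)\,v\big(\eta_k(y),\pi_k(\eta_k(y))\big),\\
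(\Psi_kv)(y)&=(1-\varepsilon_k(y))v(y)+\alpha\varepsilon_k(y)\max v.
\end{aligned}
$$

The matrix $A_k$ is nonnegative and substochastic. The map $\Psi_k$ is monotone, subadditive and positively homogeneous, and $A_kv\le\Psi_kv$.

Set $g_0=\mathbf 1$, $g_{k+1}=\Psi_kg_k$ and $G_k=\max g_k$. The sequence $G_k$ is nonincreasing. In the synchronous case $G_k=\rho^k$, where $\rho=1-\varepsilon/H$.

We will twice use the following consequence of convexity:

$$(r+\alpha v)^2\le(1-\alpha)(Hr)^2+\alpha v^2\le H+\alpha v^2,\qquad r\in[0,1].\tag{1}$$

**Lemma 2.1.** *The following hold on every sample path of a run.*

*(a) If $\hat Q'_k$ uses the same gains and successors but another initial vector, then*

$$\hat Q_{k+1}-\hat Q'_{k+1}\le A_k(\hat Q_k-\hat Q'_k),\qquad \|\hat Q_k-\hat Q'_k\|\le G_k\|\hat Q_0-\hat Q'_0\|.$$

*(b) If $\varepsilon\le1/2$, then*

$$U_k:=\sum_{j<k}A_{k-1}\cdots A_{j+1}(\hat Q_{j+1}-\hat Q_j)^2\le2\varepsilon H^2\mathbf 1.$$

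**Proof.** The first inequality in (a) follows from $\hat V_k(i)-\hat V'_k(i)\le(\hat Q_k-\hat Q'_k)(i,\pi_k(i))$. For the second, use $A_kv\le\Psi_kv$, iterate, and interchange the two sequences.

For (b), note that $U_{k+1}=A_kU_k+(\hat Q_{k+1}-\hat Q_k)^2$. At an updated pair, (1) gives

$$
\begin{aligned}
\hat Q_{k+1}(y)^2+\varepsilon(1-\varepsilon)\delta_k(y)^2
&=(1-\varepsilon)\hat Q_k(y)^2+\varepsilon\big(r(y)+\alpha\hat V_k(\eta_k(y))\big)^2\\
&\le(A_k\hat Q_k^2)(y)+\varepsilon H.
\end{aligned}
$$

Thus $\Phi_k=\hat Q_k^2+\frac{1-\varepsilon}{\varepsilon}U_k$ satisfies $\Phi_{k+1}\le A_k\Phi_k+H\varepsilon_k$. Since $A_k\mathbf 1=\mathbf 1-\varepsilon_k/H$, induction gives $\Phi_k\le H^2\mathbf 1$. $\square$

### 2.1. A Noise-Driven System

For $\theta>0$, call a sequence of vectors $R_k$ *$\theta$-driven* if

$$R_0\le0,\qquad R_{k+1}\le\Psi_kR_k+\xi_k,\tag{2}$$

where $\xi_k$ is $\mathcal F_{k+1}$-measurable and $E_ke^{\theta\xi_k(y)}\le1$ for all $y$. We bound such sequences using the decomposition of [15, 2].

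**Lemma 2.2.** *In the synchronous case, a $\theta$-driven sequence satisfies $E\exp(\theta\max R_k/H)\le n$.*

**Proof.** Let $z_0=0$ and $z_{k+1}=(1-\varepsilon)z_k+\xi_k$. Conditioning and Jensen's inequality give $Ee^{\theta z_{k+1}(y)}\le(Ee^{\theta z_k(y)})^{1-\varepsilon}$. Hence $Ee^{\theta\max z_k}\le n$.

The difference $D_k=R_k-z_k$ satisfies $\max D_{k+1}\le\rho\max D_k+\alpha\varepsilon\max z_k$. Therefore

$$\max R_k\le\max z_k+\alpha\varepsilon\sum_{j<k}\rho^{k-1-j}\max z_j.$$

The weights sum to at most $1+\alpha H=H$. Divide by $H$, assign the unused weight to zero, and apply convexity of the exponential. $\square$

The next lemma is a variant of the Bellman envelopes of [12].

**Lemma 2.3.** *For any run and $0<\kappa\le1/(2H)$, there are $\kappa/(4\varepsilon)$-driven sequences $R_k^+$ and $R_k^-$ such that*

$$\|\tilde Q_k\|\le G_k\|\tilde Q_0\|+\kappa H^2+\max\{\max R_k^+,\max R_k^-\}.$$

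**Proof.** The functions $x\mapsto x\pm\kappa(H^2-x^2)$ are nondecreasing and 2-Lipschitz on $[0,H]$. Apply them to $Q$ and $V$ to obtain $Q^\pm$ and $V^\pm$. Then $V^\pm(i)=\max_uQ^\pm(i,u)$. The vectors $e_k^\pm=\pm(\hat Q_k-Q^\pm)$ consequently satisfy

$$e^\pm_{k+1}(y)\le(\Psi_ke_k^\pm)(y)+\varepsilon_k(y)\zeta,\qquad \zeta=\pm\big(r(y)+\alpha V^\pm(\eta_k(y))-Q^\pm(y)\big).$$

Let $\sigma^2=P_yV^2-(P_yV)^2$. By (1),

$$E_k\zeta=\kappa\big(Q(y)^2-H-\alpha P_yV^2\big)\le-\kappa\alpha\sigma^2.$$

Also, $\zeta$ has conditional variance at most $4\alpha^2\sigma^2$, and $|\zeta-E_k\zeta|\le2H$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$E_ke^{\kappa\zeta/4}\le\exp\big(-\kappa^2\alpha\sigma^2/4+\kappa^2\alpha^2\sigma^2/4\big)\le1.$$

Take $R_k^\pm=e_k^\pm-\|\tilde Q_0\|g_k$. This satisfies (2) by subadditivity of $\Psi_k$, and the conclusion follows from $\pm\tilde Q_k\le e_k^\pm+\kappa H^2\mathbf 1$. $\square$

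Put $\ell=\log 2n$. In the synchronous case, Lemma 2.2 bounds the mean of the last term in Lemma 2.3 by $4\varepsilon H\ell/\kappa$. Choosing $\kappa=2\sqrt{\varepsilon\ell/H}$ gives

$$E\|\tilde Q_k\|\le\rho^k\|\tilde Q_0\|+4\sqrt{\varepsilon H^3\ell}.\tag{3}$$

If this $\kappa$ exceeds $1/(2H)$, the right side exceeds $H$, so (3) still holds.

### 2.2. Error Dynamics

For a random vector $q$, write $B(q)-EB(q)=(Tq-TEq)+(TEq-ETq)-(q-Eq)$. This gives

$$\|B(q)\|\le\|EB(q)\|+2\|q-Eq\|+E\|q-Eq\|.\tag{4}$$

We first bound the mean residual. We have $\varepsilon EB(\hat Q_k)=E\hat Q_{k+1}-E\hat Q_k$. Apply the updates with successors $\eta_1,\dots,\eta_k$ to both $\hat Q_1$ and $\hat Q_0$. The results are $\hat Q_{k+1}$ and a vector distributed as $\hat Q_k$. By Lemma 2.1(a),

$$\|EB(\hat Q_k)\|\le\rho^kd_0,\qquad d_0:=E\|\delta_0\|\le H.\tag{5}$$

For the fluctuations we use an exponential Efron–Stein inequality. Its proof follows [3, 4], with bounded differences used for the lower tail as in [11].

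**Lemma 2.4.** *Let $f$ be a function of independent, finitely valued variables $\omega=(\omega_0,\dots,\omega_{m-1})$. Let $f_j$ be its value after $\omega_j$ is replaced by an independent copy. Suppose $|f-f_j|\le b$, and put $\Gamma=\sum_jE\big((f-f_j)_+^2\mid\omega\big)$. Then*

$$Ee^{\pm\lambda(f-Ef)}\le Ee^{4\lambda^2\Gamma},\qquad 0<\lambda\le1/(2b).$$

**Proof.** Let $\operatorname{Ent}X=E(X\log X)-EX\log EX$. We use two standard facts [4, Chapter 4]. First, $\operatorname{Ent}X$ is at most the sum over $j$ of the expected entropy in $\omega_j$ with the other variables fixed. Second, $E(\Phi X)\le\operatorname{Ent}X+EX\log Ee^\Phi$ for any bounded $\Phi$.

Let $|s|\le\lambda$. By Jensen's inequality, each one-variable entropy of $e^{sf}$ is at most the corresponding covariance of $sf$ and $e^{sf}$. Exchangeability and $e^{|s|b}\le2$ then give

$$\operatorname{Ent}e^{sf}\le\sum_jE\big[s(f-f_j)(e^{sf}-e^{sf_j})1_{\{f>f_j\}}\big]\le2s^2E(\Gamma e^{sf}).$$

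Apply the second fact with $\Phi=4\lambda^2\Gamma$ and rearrange, using $s^2/(2\lambda^2)\le1/2$. This yields

$$\frac{d}{ds}\frac{\log Ee^{sf}}s=\frac{\operatorname{Ent}e^{sf}}{s^2Ee^{sf}}\le\frac{\log Ee^{4\lambda^2\Gamma}}{\lambda^2}.$$

The differentiated function tends to $Ef$ at zero. Integrate over $[0,\lambda]$ and over $[-\lambda,0]$. $\square$

Now assume $\varepsilon H\ell\le1/4$, which implies $\varepsilon\le1/2$. Take $f=\hat Q_k(y)$ and $\omega_j=\eta_j(\cdot)$. Let $\Delta_j=\hat Q_{j+1}-\hat Q_j$, and let $\Delta'_j$ be this increment after $\omega_j$ is resampled. Let $w_j$ be row $y$ of $A_{k-1}\cdots A_{j+1}$ in the original run. Lemma 2.1(a) gives

$$|f-f_j|\le\varepsilon H,\qquad f-f_j\le w_j(\Delta_j-\Delta'_j).$$

The row $w_j$ is nonnegative, has sum at most one, and is a function of $\omega$. By Cauchy–Schwarz,

$$\Gamma\le2\sum_{j<k}w_j(\Delta_j^2+E_j\Delta_j^2).\tag{6}$$

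The weights $w_j$ depend on future samples. This is harmless, because Lemma 2.1(b) and the inequality $A_jv\le\Psi_jv$ hold pathwise.

Set $\xi_j=E_j\Delta_j^2-2\Delta_j^2$ and $\theta=1/(2\varepsilon^2H^2)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $E_je^{\theta\xi_j}\le1$ entrywise. Thus the sequence $R_0=0$, $R_{j+1}=A_jR_j+\xi_j$ is $\theta$-driven, and (6) gives

$$\Gamma\le6U_k(y)+2R_k(y)\le12\varepsilon H^2+2\max R_k.$$

Choose $\lambda^2=\ell/(24\varepsilon H^2)$. Then $\lambda\varepsilon H\le1/2$ and $8\lambda^2\le\theta/H$. Lemmas 2.4 and 2.2 give $Ee^{\pm\lambda(f-Ef)}\le ne^{2\ell}$. Summing over pairs and signs and applying Jensen's inequality, we obtain

$$E\|\hat Q_k-E\hat Q_k\|\le4\ell/\lambda\le20H\sqrt{\varepsilon\ell}.\tag{7}$$

We can now state the main synchronous result.

**Theorem 2.5.** *If $\varepsilon H\ell\le1/4$, then synchronous $Q$-learning satisfies, for every $k$,*

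$$E\|T\hat Q_k-\hat Q_k\|\le\rho^kd_0+60H\sqrt{\varepsilon\ell},\tag{8}$$

*and consequently*

$$E\Big(\|\tilde Q_k\|+\sqrt H\,\|T\hat Q_k-\hat Q_k\|\Big)\le\rho^k\big(\|\tilde Q_0\|+\sqrt H\,d_0\big)+64\sqrt{\varepsilon H^3\ell}.$$

*If $\hat Q_0=0$, then for every $\varepsilon\in(0,1)$,*

$$E\operatorname{loss}(\hat Q_k)\le2H\rho^k+120H^2\sqrt{\varepsilon\ell}.\tag{9}$$

**Proof.** Combine (4), (5) and (7) to get (8), and add (3) for the second bound. If $\hat Q_0=0$, then $d_0\le1$, so (9) follows from Fact 1. When $\varepsilon H\ell>1/4$, the right side of (9) exceeds $H$. $\square$

The condition on $\varepsilon$ excludes only step-sizes for which (3) is already trivial. The noise terms in (8) and (9) are optimal, including the logarithm.

**Theorem 2.6.** *Let $H\ge4$, $|\mathcal S|\ge5$, $|\mathcal A|=2$, $\varepsilon\in(0,1)$, $k\ge1$ and $\hat Q_0=0$. For some problem of this size, synchronous $Q$-learning has*

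$$E\operatorname{loss}(\hat Q_k)\ge c\min\big\{H,\ H\rho^{2k}+H^2\sqrt{\varepsilon\ell}\big\}.$$

*If $\varepsilon k\ge H$, then for some such problem $E\|B(\hat Q_k)\|\ge cH\min\{1,\sqrt{\varepsilon\ell}\}$.*

The proof is in Section 5.1. Suppose $\beta/H$ is below a small universal constant. To guarantee expected loss $\beta$ on all these problems, one needs $\varepsilon\le C\beta^2/(H^4\ell)$ and $k\ge c(H/\varepsilon)\log(H/\beta)$. By (9), conditions of the same form suffice. With the best constant step-size, the number of iterations is therefore

$$\Theta\!\left(\frac{H^5\log 2n}{\beta^2}\,\log\frac H\beta\right).$$

## 3. Asynchronous $Q$-Learning

We now observe one trajectory $Y_k=(x_k,u_k)$. The algorithm is the run with $\mathcal F_k=\sigma(Y_0,\dots,Y_k)$, gains $\varepsilon_k(y)=\varepsilon1_{\{Y_k=y\}}$ and successor $\eta_k(Y_k)=x_{k+1}$. Let $K_{\min}^{(m)}$ be the smallest number of visits to any pair during the frame $(m-1)L+1,\dots,mL$.

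**Assumption 1.** *There are an integer $L$ and a number $\nu\ge1/L$ such that $E(K_{\min}^{(m)}\mid\mathcal F_{(m-1)L})\ge\nu L$ for all $m\ge1$.*

With $\nu=1/L$, this is the persistence of excitation condition of [2]. The residual bound also requires the following.

**Assumption 2.** *Actions are drawn from a fixed distribution depending only on the current state, and Assumption 1 holds for every initial pair.*

Under Assumption 2, $Y_k$ is an irreducible Markov chain, possibly periodic. Conversely, suppose the chain is irreducible with stationary law $\mu$. By the ergodic theorem, any $\nu\in(0,\min_y\mu(y))$ is admissible once $L$ is large.

Fix a pair $o$. Let $h$ be an integer such that, from every pair, the chain visits $o$ in the next $h$ steps with probability at least $1/2$. One can always take $h=L^2$, since each frame covers all pairs with probability at least $1/L$.

Throughout this section we assume $\varepsilon L\le1$, so that $n\le1/\nu\le L\le1/\varepsilon$. Put

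$$\Lambda=\log(4H/\varepsilon),\qquad K=\lceil4H\Lambda/(\varepsilon\nu)\rceil.$$

### 3.1. Useful Bounds

The initial condition is essentially forgotten after $K$ steps.

**Lemma 3.1.** *Under Assumption 1, $EG_k\le2e^{-\varepsilon\nu k/(2H)}$. In particular, $EG_K\le\varepsilon^2/8$.*

**Proof.** Suppose a frame starts with $\max g=G$ and visits $y$ exactly $j$ times. Since $\varepsilon j\le1$, it ends with

$$g(y)\le G\big(\alpha+(1-\alpha)(1-\varepsilon)^j\big)\le G\big(1-\varepsilon j/(2H)\big).$$

The variable $G_{(m-1)L+1}$ is $\mathcal F_{(m-1)L}$-measurable. Hence $EG_{mL+1}\le(1-\varepsilon\nu L/(2H))^m$. For $k\ge1$, take $m=\lfloor(k-1)/L\rfloor\ge k/L-1$ and use $\varepsilon\nu L\le1$. $\square$

### 3.2. A Noise-Driven System

Visit times may depend on past noise, so we replace Lemma 2.2 by a maximal bound.

**Lemma 3.2.** *For any run, suppose $R_t$ satisfies (2), and let*

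$$Z=\max_y\max_{0\le a\le b\le k}\sum_{t=a}^{b-1}\xi_t(y).$$

*Then $\max R_t\le HZ$ for all $t\le k$, pathwise. If $R_t$ is $\theta$-driven, then $Ee^{\theta Z}\le n(k+1)^2$.*

**Proof.** Let $z_0=0$ and $z_{t+1}(y)=(1-\varepsilon_t(y))z_t(y)+\xi_t(y)$. Then $z_{t+1}\le(z_t)_++\xi_t$, so $\max z_t\le Z$.

The difference $D_t=R_t-z_t$ satisfies $D_{t+1}\le\Psi_tD_t+\alpha Z\varepsilon_t$. Induction gives $\max D_t\le\alpha HZ$, which proves the first claim. For the second, bound $e^{\theta Z}$ by the sum over $y,a,b$. Each term has mean at most one. $\square$

**Lemma 3.3.** *For any run, $W_k=\max_{t\le k}\big(\|\tilde Q_t\|-G_t\|\tilde Q_0\|\big)_+^2$ satisfies*

$$E\exp\big(W_k/(32\varepsilon H^3)\big)\le3n(k+1)^2.$$

**Proof.** For $s>0$, take $\kappa=2\sqrt{\varepsilon s/H}$. Lemmas 2.3 and 3.2 give

$$P(W_k>16\varepsilon H^3s)\le2n(k+1)^2e^{-s}.$$

If $\kappa>1/(2H)$, the event is empty, so this holds for every $s$. Integrating against $\frac12e^{s/2}\,ds$ proves the lemma. $\square$

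### 3.3. Error Dynamics

We first bound the error, without assuming stationary exploration.

**Lemma 3.4.** *Under Assumption 1, $E\|\tilde Q_k\|^2\le C\varepsilon H^3\Lambda$ for all $k\ge K$.*

**Proof.** By conditioning at a suitable multiple of $L$, we may assume $K\le k<K+L$. We have $\|\tilde Q_k\|^2\le2H^2G_k+2W_k$. Apply Lemmas 3.1 and 3.3, noting that $\log(3n(k+1)^2)\le C\Lambda$. $\square$

Our main asynchronous result adds the residual to the left side.

**Theorem 3.5.** *There are universal constants $c,C$ such that the following holds. Suppose Assumptions 1 and 2 hold, $\varepsilon L\le1$, and*

$$\varepsilon Hh(H+h)\Lambda^3\le c.\tag{10}$$

*Then, for every $k\ge2K$,*

$$E\Big(\|\tilde Q_k\|+\sqrt H\,\|T\hat Q_k-\hat Q_k\|\Big)\le C\sqrt{\varepsilon H^3\Lambda},\qquad E\operatorname{loss}(\hat Q_k)\le CH^2\sqrt{\varepsilon\Lambda}.$$

The proof is in Section 5.2. Up to logarithms, expected loss $\beta$ is therefore reached after

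$$\frac{H^5}{\nu\beta^2}+\frac{H^2h(H+h)+HL}{\nu}$$

transitions. Converting the error bounds of [9, 12] into loss bounds gives $H^6$ in the leading term.

Assumption 2 cannot simply be dropped, even when the step-size is an arbitrarily high inverse power of $H$ and $L$.

**Theorem 3.6.** *Fix $m\ge6$, let $H$ be sufficiently large depending on $m$, and let $\varepsilon=H^{-m}$. There is a problem with four states and three actions that has the following property. For every $k_0$, some history-dependent exploration rule satisfies Assumption 1 with $L\le CH^4$, and yet*

$$E\|T\hat Q_k-\hat Q_k\|\ge c\sqrt{\varepsilon H^3}\qquad\text{for some }k\ge k_0.$$

The proof is in Section 5.3. By Lemma 3.4 and Fact 1, this is the largest possible order, up to a factor $\sqrt\Lambda$.

## 4. Conclusions

The sharp error bound for constant step-size $Q$-learning remains true when $\sqrt H$ times the Bellman residual is added to the error. This saves a factor $H$ in the number of samples sufficient for a good greedy policy. The improvement holds for synchronous sampling and for stationary exploration, but not under persistence of excitation alone.

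Our matching lower bounds cover only the synchronous algorithm, and we do not claim that condition (10) is optimal. Theorem 3.6 concerns the residual; it does not determine the greedy loss under history-dependent exploration.

## 5. Appendix: Proofs of Theorems 2.6, 3.5 and 3.6

### 5.1. Proof of Theorem 2.6

We use two examples. Both contain absorbing states $\mathsf g$ and $\mathsf b$, with rewards $1$ and $0$ under both actions. Thus $\hat V_k(\mathsf g)=H(1-\rho^k)$ and $\hat V_k(\mathsf b)=0$.

*The transient term.* Put $t=\rho^k$ and $\gamma=(1+\alpha t/2)/(1+\alpha)$. Add three states:

- State $\mathsf a$ is absorbing, with reward $1-\gamma$.
- At $\mathsf d$, both rewards are zero. Action 1 stays at $\mathsf d$ with probability $\alpha$ and otherwise moves to $\mathsf g$. Action 2 moves to $\mathsf b$.
- At $\mathsf s$, action 1 has the same reward and successor law as $(\mathsf d,1)$. Action 2 earns $1-\gamma$ and moves to $\mathsf a$.

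Any remaining states are absorbing. We have $\hat V_k(\mathsf d)=\hat Q_k(\mathsf d,1)$ and $E\hat Q_k(\mathsf s,1)=E\hat Q_k(\mathsf d,1)$. Hence $e_k=\hat V_k(\mathsf g)-E\hat Q_k(\mathsf s,1)$ obeys $e_{k+1}=(1-\varepsilon)e_k+\varepsilon(1+\alpha^2e_k)$.

Using $1-(1+\alpha)\varepsilon/H\le\rho^{1+\alpha}$ and $1-t^\alpha\ge\alpha(1-t)$, we get

$$e_k\ge\frac{H(1-t^{1+\alpha})}{1+\alpha}\ge\frac{H(1-t)(1+\alpha t)}{1+\alpha}.$$

So the deterministic number $\hat Q_k(\mathsf s,2)=(1-\gamma)H(1-t)$ exceeds $E\hat Q_k(\mathsf s,1)$ by at least $H(1-t)\alpha t/4$. By Markov's inequality, action 2 is strictly greedy at $\mathsf s$ with probability at least $\alpha t/4$. Choosing it loses $H(\gamma-1/(1+\alpha))\ge H\alpha t/4$. The expected loss is thus at least $cH\rho^{2k}$.

If $\varepsilon k<H$, then $\rho^{2k}\ge e^{-4}$ and we are done. Assume from now on that $\varepsilon k\ge H$.

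*The noise term.* This example is a noisy version of the self-loop example of [14]. Besides $\mathsf g$ and $\mathsf b$, take $N=|\mathcal S|-2$ copies of the following state $\mathsf s$. Action 1 earns $1/2$ and moves to $\mathsf g$ or $\mathsf b$ with equal probability. Action 2 earns $1/2-\gamma$ and stays at $\mathsf s$, where $\gamma\in(0,1/2]$ is chosen below. A policy using action 2 loses $H\gamma$.

Put $v_k=H(1-\rho^k)/2$, $X_k=\hat Q_k(\mathsf s,1)-v_k$ and $X'_k=\hat Q_k(\mathsf s,2)-v_k$. With independent uniform signs $\zeta_k$,

$$X_{k+1}=(1-\varepsilon)X_k+\varepsilon\alpha v_k\zeta_k,\qquad X'_{k+1}\ge(1-\varepsilon)X'_k+\varepsilon(\alpha X_k-\gamma).$$

Solving these recursions gives $X'_k-X_k\ge\Sigma-\gamma$, where

$$\Sigma=-\sum_{j<k}a_j\zeta_{k-1-j},\qquad a_j=\varepsilon\alpha v_{k-1-j}(1-\varepsilon)^{j-1}(1-\varepsilon-\alpha\varepsilon j).$$

Let $J=\lceil1/(4\varepsilon)\rceil$. For $j<J$, the last two factors of $a_j$ have product at least $3/8$. Also $\varepsilon(k-1-j)\ge H/2$, so $v_{k-1-j}\ge0.19H$. Hence $a_j\ge\varepsilon H/20$.

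Let $m=\min\{J,1+\lfloor\log_{11}N\rfloor\}$. Among the first $J$ indices, choose $m$ disjoint blocks of size at least $J/(2m)$. A weighted sum of independent signs has fourth moment at most three times its squared variance. By symmetry and the Paley–Zygmund inequality, each block sum is therefore at least half its standard deviation with probability at least $3/32>1/11$. The remaining terms have a nonnegative sum with probability at least $1/2$. Thus

$$P\big(\Sigma>H\sqrt{\varepsilon m}/120\big)\ge\tfrac12\,11^{-m}\ge1/(22N).$$

By independence, this event occurs in some copy with probability at least $1-e^{-1/22}$.

Take $\gamma=\min\{1/2,H\sqrt{\varepsilon m}/120\}$. Since $\varepsilon m\ge c\min\{1,\varepsilon\ell\}$, the expected loss is at least $c\min\{H,H^2\sqrt{\varepsilon\ell}\}$. The worse of the two examples gives the first claim.

Finally, $B(\hat Q_k)(\mathsf s,1)=\rho^k/2-X_k$. The first $J$ coefficients of the sum $-X_k$ also have magnitude at least $\varepsilon H/20$. The same block argument proves the second claim. $\square$

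### 5.2. Proof of Theorem 3.5

By Lemma 3.4 and Fact 1, it suffices to prove $E\|B(\hat Q_k)\|\le CH\sqrt{\varepsilon\Lambda}$. Set

$$M=h\lceil\log_2(8Kh/\varepsilon^2)\rceil,\qquad d=\varepsilon MH,\qquad p_0=\varepsilon^2/(8Kh).$$

From any pair, the probability of missing $o$ during the next $M$ steps is at most $p_0$.

Since $n,1/\nu,h\le1/\varepsilon$, we have $M\le Ch\Lambda$ and $\log(nKM)\le C\Lambda$. Choosing $c$ small in (10), we can therefore make both

$$\varepsilon H^2M\Lambda\quad\text{and}\quad\varepsilon HM^2\Lambda\tag{11}$$

smaller than any prescribed universal constant. In particular, $\varepsilon M\le1/2$, $M\le K$ and $d\le H\sqrt\varepsilon$.

*Step 1: an auxiliary run.* Start the chain at $o$, and let $\tau$ be its return time. An *episode* records the first $\min\{\tau,M\}$ pairs and their successors. It is *truncated* if $\tau>M$.

Consider the run that starts from $Q$ and performs the updates of independent episodes $\omega_0,\omega_1,\dots$ in order. In Steps 1–3, $\hat Q_t$ denotes this run. Let $q_j$ be its estimate before episode $j$, let $\Delta_j=q_{j+1}-q_j$, and let $N_j(y)$ count the updates of $y$ in episode $j$. During that episode, $\|\hat Q_t-q_j\|\le d$.

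Assumption 1, applied with a stationary start, gives $\mu(y)\ge\nu$. A complete excursion from $o$ visits $y$ an average of $\mu(y)/\mu(o)\ge\nu$ times. Truncation removes at most $E(\tau-M)_+\le2hp_0\le\nu/2$ visits on average. Hence $EN_j(y)\ge\nu/2$.

*Step 2: the mean residual.* The quantity $E\Delta_m(y)$ equals $\varepsilon$ times the expected sum of $B(\hat Q_t)(y)$ over the visits to $y$ in episode $m$. Each summand is within $2d$ of $B(q_m)(y)$, and $N_m$ is independent of $q_m$. Thus

$$\|EB(q_m)\|\le2d+\frac{2\|E\Delta_m\|}{\varepsilon\nu}.$$

Let $m\ge K$. Apply episodes $1,\dots,m$ to both $q_1$ and $Q$, which are at most $d$ apart. The results are $q_{m+1}$ and a copy of $q_m$. Unless one of the first $K$ of these episodes is truncated, their first $K$ updates are those of a trajectory started at $o$. Lemmas 2.1(a) and 3.1 give $\|E\Delta_m\|\le d(\varepsilon^2/8+Kp_0)\le d\varepsilon\nu$. Consequently,

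$$\|EB(q_m)\|\le4d,\qquad m\ge K.\tag{12}$$

*Step 3: the fluctuations.* Fix $m\le3K$ and a pair $y$, and regard $f=q_m(y)$ as a function of the episodes. Resampling one episode changes $f$ by at most $2d$.

Let $E^j$ denote expectation given $\omega_0,\dots,\omega_{j-1}$. Let $w_j$ be row $y$ of the product of the matrices $A_t$ over episodes $j+1,\dots,m-1$, with later factors on the left. As in (6),

$$\Gamma\le2\sum_{j<m}w_j(\Delta_j^2+E^j\Delta_j^2).\tag{13}$$

During episode $j$, the residual has norm at most $b_j=\min\{H,2\|q_j-Q\|+2d\}$. Define

$$O_j=\sum_{t\text{ in episode }j}(\hat Q_{t+1}-\hat Q_t)^2+\varepsilon^2Mb_j^2N_j.$$

Split each $\delta_t$ into its conditional mean and a martingale difference. Orthogonality of the martingale differences and $N_j^2\le MN_j$ give $E^j\Delta_j^2\le2E^jO_j$. Entrywise, we also have $\Delta_j^2\le d^2$ and $0\le O_j\le2d^2$.

The vector $\xi_j=\Delta_j^2+E^j\Delta_j^2-8O_j$ therefore satisfies

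$$E^j\xi_j\le-4E^jO_j,\qquad E^j|\xi_j|\le12E^jO_j,\qquad|\xi_j|\le16d^2.$$

With $\theta=1/(48d^2)$, the inequality $e^x\le1+x+x^2$ gives $E^je^{\theta\xi_j}\le1$.

Consider the recursion $R_{t+1}=A_tR_t$, started at zero, with $\xi_j$ added at the last step of episode $j$. The pathwise part of Lemma 3.2 gives $\sum_jw_j\xi_j\le HZ$. Here $Z\ge0$ is the largest sum of one coordinate of $\xi_j$ over consecutive episodes $j<m$. Summing over coordinates and intervals gives $Ee^{\theta Z}\le n(m+1)^2$.

It remains to bound $\sum_jw_jO_j$. Let $w^{(t)}$ be row $y$ of the product of the matrices after step $t$, up to the end of episode $m-1$. Since $A_t\ge(1-\varepsilon)I$ and $\varepsilon M\le1/2$, we have $w_j\le2w^{(t)}$ for every step $t$ of episode $j$.

The identity $\varepsilon_t=H(\mathbf 1-A_t\mathbf 1)$ telescopes to give $\sum_tw^{(t)}\varepsilon_t\le H$. Together with Lemma 2.1(b), this yields

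$$\sum_jw_jO_j\le4\varepsilon H^2+2\varepsilon HM\max_{j<m}b_j^2\le4\varepsilon H^2+16\varepsilon HM(W+d^2),$$

where $W=W_{3KM}$ is the variable of Lemma 3.3 for the auxiliary run. Substitution in (13) gives

$$\Gamma\le64\varepsilon H^2+256\varepsilon HM(W+d^2)+2HZ.$$

Take $\lambda^2=\Lambda/(\varepsilon H^2)$. Smallness of (11) gives $2d\lambda\le1/2$, $Md^2\le H$, and

$$4\lambda^2\Gamma\le C\Lambda+\frac{W}{64\varepsilon H^3}+\frac{\theta Z}2.$$

Lemma 2.4, Cauchy–Schwarz and Lemma 3.3 now give $Ee^{\pm\lambda(f-Ef)}\le e^{C\Lambda}$. Summing over $m$, $y$ and the signs shows that $E\max_{m\le3K}\|q_m-Eq_m\|\le C\Lambda/\lambda$. By (4) and (12),

$$E\max_{K\le m\le3K}\|B(q_m)\|\le CH\sqrt{\varepsilon\Lambda}.\tag{14}$$

*Step 4: return to the trajectory.* Let $\hat Q_k$ again denote the actual algorithm. By conditioning at time $k-2K$, we may assume $k=2K$, with an arbitrary initial pair and initial estimate.

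Let $\sigma$ be the time of the first visit to $o$. Choose $\omega_0,\dots,\omega_{K-1}$ independently of the trajectory, and obtain $\omega_K,\omega_{K+1},\dots$ from its successive excursions after $\sigma$. By the strong Markov property, these are independent episodes.

Outside an event of probability at most $(2K+2)p_0\le\varepsilon^2$, we have $\sigma\le M$ and none of $\omega_K,\dots,\omega_{3K}$ is truncated. Time $2K$ then lies in some episode $m\in[K,3K]$. Moreover, the two runs perform the same updates from time $\sigma$ to time $2K$, and there are at least $K$ of these. Thus

$$\|\hat Q_{2K}-q_m\|\le d+HG,$$

where $G$ is the factor $G_K$ for the trajectory after $\sigma$. Lemma 3.1 gives $EG\le\varepsilon^2$. Since $B$ is 2-Lipschitz and $\|B\|\le H$ on $[0,H]^n$, (14) gives

$$E\|B(\hat Q_{2K})\|\le CH\sqrt{\varepsilon\Lambda}+2d+3H\varepsilon^2\le CH\sqrt{\varepsilon\Lambda}.\qquad\square$$

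### 5.3. Proof of Theorem 3.6

We construct two rules that push the estimates for the optimal action in opposite directions, while a rarely used action lags behind.

*The problem.* Transitions do not depend on the action. State 2 moves to 1, and state 4 moves to 3. State 1 moves to 2 with probability $\alpha$, and otherwise to 4. State 3 moves to 4 with probability $\alpha$, and otherwise to 2. The initial state has the uniform law, which is stationary.

Action 1 earns $1$ in states 1 and 2, and $1/2$ in states 3 and 4. Actions 2 and 3 earn zero. Solving the Bellman equation gives

$$V(2)-V(4)=\frac{H(1+\alpha)}{2(1+\alpha+2\alpha^2)}\ge H/4.\tag{15}$$

*The rules.* Put $b_t=B(\hat Q_t)(x_t,1)$. For $s\in\{-1,1\}$, rule $s$ chooses actions uniformly before time $k_0$. From then on it chooses action 1 with probability $\frac12+\frac s4\operatorname{sgn}b_t$, action 3 with probability $H^{-3}$, and action 2 otherwise.

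From any history, each state is reached in mean time $O(H)$, and each action has probability at least $H^{-3}$. The mean time to visit all pairs twice is therefore $O(H^4)$. By Markov's inequality, both rules satisfy Assumption 1 with a common $L\le CH^4$, independent of $k_0$, and $\nu=1/L$. We may assume $k_0\ge K$.

Let $a=\sqrt{\varepsilon H}$ and $J=\lceil H^2/\varepsilon\rceil$. Write $\langle\cdot\rangle$ for the expectation averaged over $k_0\le t<k_0+J$. Asymptotic notation refers to $H\to\infty$ with $m$ fixed, uniformly in $k_0$. Since $\Lambda=O(\log H)$, Lemma 3.4 gives, for $t\ge k_0$,

$$E\|\tilde Q_t\|^2=o(a),\qquad E\|\tilde Q_t\|\le CHa\sqrt\Lambda=o(\varepsilon Ja).\tag{16}$$

Put $e_t(i)=\tilde Q_t(i,1)$, and let $P_i$ be the transition law at state $i$. Actions 2 and 3 are suboptimal by at least $1/2$, so

$$0\le\hat V_t(i)-\hat Q_t(i,1)\le\big(2\|\tilde Q_t\|-\tfrac12\big)_+\le2\|\tilde Q_t\|^2.$$

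Consequently,

$$\big|b_t-\big(\alpha P_{x_t}e_t-e_t(x_t)\big)\big|\le2\|\tilde Q_t\|^2.\tag{17}$$

*The direction of the error.* The mean increment of $\sum_ie_t(i)$ is $\varepsilon E(b_t/2+s|b_t|/4)$. Also $EP_{x_t}e_t=Ee_{t+1}(x_{t+1})$, because $x_{t+1}\ne x_t$. Telescoping and using (16)–(17), we obtain

$$\langle b_t\rangle=-\tfrac s2\langle|b_t|\rangle+o(a),\qquad \langle e_t(x_t)\rangle=-H\langle b_t\rangle+o(Ha).\tag{18}$$

*The size of $b_t$.* Let $D_t=\alpha P_1e_t-e_t(1)$. Condition on the history just before $u_t$ is chosen. The increment of $D_t$ has magnitude at most $\varepsilon H\le a$, and its conditional mean has magnitude at most $\varepsilon|b_t|$.

By (16)–(17) and Markov's inequality, the event

$$\{x_t=1,\ |D_t|\le a,\ \|\tilde Q_t\|\le1\}$$

has probability at least $1/4-E|b_t|/a-o(1)$. On this event, action 1 and successor 4 occur with conditional probability at least $1/(4H)$. In that case (15) gives $|D_{t+1}-D_t|\ge\varepsilon(\alpha^2H/4-2)\ge\varepsilon H/10$.

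Let $\phi(x)=x^2/(4a)$ for $|x|\le2a$, and $\phi(x)=|x|-a$ otherwise. This function is convex and 1-Lipschitz. Use its exact quadratic expansion on the event above, and convexity elsewhere:

$$E\phi(D_{t+1})-E\phi(D_t)\ge-\varepsilon E|b_t|+\frac{\varepsilon a}{1600}\Big(\frac14-\frac{E|b_t|}a-o(1)\Big).$$

Summing over the window and using (16) shows that, for both rules,

$$\langle|b_t|\rangle\ge a/7000.\tag{19}$$

*The rarely used action.* Since all actions share the same transitions,

$$B(\hat Q_t)(x_t,3)=b_t+e_t(x_t)-\tilde Q_t(x_t,3).$$

Separating drift and martingale parts gives, for each state $i$ and each $t$ in the window,

$$E|\hat Q_t(i,3)-\hat Q_{k_0}(i,3)|\le C\varepsilon JH^{-3}\cdot Ha\sqrt\Lambda+\varepsilon H\sqrt{JH^{-3}}=o(Ha).$$

Together with (18), this yields

$$\langle B(\hat Q_t)(x_t,3)\rangle=\frac{s(H-1)}2\langle|b_t|\rangle-\langle\tilde Q_{k_0}(x_t,3)\rangle+o(Ha).$$

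The middle term is the same for both rules, because they agree before $k_0$ and actions do not affect states. By (19), the two left sides differ by at least $(H-1)a/7000-o(Ha)$. For one of the rules, some time $k$ in the window therefore has $E\|B(\hat Q_k)\|\ge cHa=c\sqrt{\varepsilon H^3}$. $\square$
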